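# Extinction and the limits of forward chaining in a model of associative learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** animal learning, forward chaining, extinction, conditioned reinforcement, learning time

**Abstract.** Trainers often build a behaviour sequence by rewarding its first step, then its first two steps, and so on. Enquist, Lind and Ghirlanda estimated that their chaining model learns in linear time under this procedure, just as it does when trained backwards. We analyse the model, with constant learning rates, on a sequence of $l$ choices among $m$ behaviours, where any mistake ends the attempt and attempts are separate episodes. For all parameter values, every trainer who only moves the reward forwards needs at least a constant times $m^l$ attempts on average. We then find where linear learning breaks down, assuming costless steps, learning rates below one and a large product $\lambda$ of choice sensitivity and reward size. The critical length is $\lambda^{\nu+o(1)}$, for an explicit exponent $\nu$, whereas backward chaining stays linear up to lengths exponential in $\lambda$. For longer sequences, of length polynomial in $\lambda$, moving the reward back $l\lambda^{-\nu+o(1)}$ times is necessary and sufficient to restore linear time. The same mechanism limits retention. If every attempt starts at the first step, long-run performance collapses at a sharp length proportional to $\lambda$, although the expected dynamics predicts almost perfect behaviour.

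## 1. Introduction

Animals can be taught sequences of behaviour that they would hardly ever produce by chance. A trainer can start from the last step and add earlier ones (backward chaining), or start from the first step and demand more and more before giving the reward (forward chaining). Enquist *et al.* [1] proposed a model of the underlying learning process, based on conditioned reinforcement and equivalent to QV-learning [2]. They estimated an exponential learning time for an unaided animal and a linear time under either training method. They also presented linear learning times in forward-chained pigeons and macaques as support for the model.

These estimates rest on an approximation in which a step, once learned, stays learned. In the model itself, values are lost when rewards stop, and forward chaining stops the rewards every time a step is added. Here we determine how much this matters.

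The closest earlier work is by Tong *et al.* [3]. Using mainly simulations and planning algorithms for a related learner, they found that extinction can defeat an incremental curriculum, and that good teachers alternate between easy and hard tasks. Both qualitative ideas are theirs. We contribute a lower bound for all parameter values and all forward trainers, the exact exponent of the critical length, and matching bounds on how often a trainer must return to an easier task. We also prove a sharp limit on retention. We know of no earlier results of these kinds.

Other related theory concerns different questions. Convergence of QV-learning has been analysed for a fixed policy [4]. Koenig & Simmons [5] studied the search for a first reward in the same kind of task. Speed-ups have been established for backward curricula [6] and for curricula in policy gradient learning [7]. Our main tool, counting visits to successive states as a branching process, is borrowed from the theory of random walks [8]. The idea of estimating a rare collapse by its cheapest route comes from large deviation theory [9].

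## 2. Chaining with a moving reward

### 2.1. The model

We use the task in appendix A.2 of [1]. In each of the states $0,\dots,l-1$, one of $m\ge2$ behaviours is correct and leads to the next state. Any other behaviour is a mistake and ends the attempt. Attempts start in state 0, except in §4.2.

Before each attempt, the trainer chooses a *goal* $K\in\{1,\dots,l\}$. A correct choice in state $K-1$ earns a reward $b>0$ and ends the attempt. The end of an attempt is terminal and carries no conditioned value, as in appendix A.1 of [1]. Steps have no cost unless stated otherwise.

All values start at zero, so the values of incorrect behaviours remain zero. Let $v_j$ be the value of the correct behaviour in state $j$, and $w_j$ the conditioned value of that state, both in units of $b$. Put $\lambda=\beta b$, where $\beta$ is the parameter of the softmax decision rule. The probability of a mistake in state $j$ is then $q(v_j)$, where

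$$q(v)=\frac{m-1}{m-1+e^{\lambda v}}. \tag{2.1}$$

After a correct choice,

$$v_j\leftarrow(1-\alpha_v)v_j+\alpha_v y,\qquad w_j\leftarrow(1-\alpha_w)w_j+\alpha_w y. \tag{2.2}$$

The *target* $y$ is 1 if $j+1$ is the goal, and the current $w_{j+1}$ otherwise. After a mistake,

$$w_j\leftarrow(1-\alpha_w)w_j. \tag{2.3}$$

The learning rates lie in $(0,1]$, and we write $\alpha=\min(\alpha_v,\alpha_w)$. All values stay in $[0,1]$. Logarithms are natural, and $\log_+y=\max(0,\log y)$.

### 2.2. Trainers

A trainer may choose goals at random, use the whole history and even inspect the animal's values. The trainer *steps back* when a goal is lower than the previous one. A *forward trainer* never steps back. This class includes every criterion for advancing and any amount of overtraining.

Let $T$ be the first attempt in which the animal performs all $l$ steps. Our lower bounds concern $T$. Our upper bounds meet a stricter standard: a trainer *teaches* the sequence if, when training ends, the next attempt with goal $l$ succeeds with probability $1-o(1)$.

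## 3. Efficiency of forward chaining

### 3.1. The basic lower bound

When the goal moves forwards, the animal must guess a new behaviour. Meanwhile, the preceding step goes unrewarded. If that step extinguishes, the animal reaches the new state less often, so the wait grows longer and the step before it extinguishes too. Appendix A.1 shows that this process can run all the way back to the start.

**Theorem 1.** *Let*

$$r=\left\lceil\frac{\log_+(\lambda/\alpha)}{\alpha}\right\rceil,\qquad \pi=\frac12\left(1-\frac1m\right)^{8r+19}.$$

*For every forward trainer and $1\le s\le l$,*

$$\Pr(T\le m^{l-s})\le(1-\pi)^s,\qquad E(T)\ge\pi m^{l-1}. \tag{3.1}$$

*If every unrewarded transition has a fixed cost, the same bounds hold with another $\pi>0$ that does not depend on $l$.*

Without costs, an animal rewarded only for the full sequence has $E(T)=m^l$. Forward chaining therefore saves at most a constant factor. For example, with $m=40$, $\alpha_v=\alpha_w=0.1$ and $\lambda=10$, a sequence of ten steps takes more than $5\times10^9$ attempts on average.

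### 3.2. The longest sequence that can be taught

The linear estimate in [1] is meant for large $\beta$, and we can say how large. For learning rates below one, put

$$h_v=\frac1{|\log(1-\alpha_v)|},\qquad h_w=\frac1{|\log(1-\alpha_w)|},$$

and

$$\nu=h_v\left|\log\left(1-\frac1m\right)\right|+\max(0,h_w-h_v)\left|\log\left(1-\frac1{m^2}\right)\right|. \tag{3.2}$$

With equal learning rates, $\nu=\log(1-1/m)/\log(1-\alpha)$, which is about $1/(m\alpha)$ for large $m$ and small $\alpha$.

**Theorem 2.** *Fix $m$, $\alpha_v,\alpha_w\in(0,1)$, an integer $a\ge2$ and $x>0$. Let $\lambda\to\infty$ with $l=\lceil\lambda^x\rceil$. The following hold with probability tending to one.*

*(i) If $x<\nu$, the trainer who starts at goal 1 and raises it by one after every $a$ rewards teaches the sequence within $(m+a)l$ attempts.*

*(ii) If $x>\nu$, any forward trainer has $T>m^{(1-o(1))l}$.*

Thus the learning time jumps from linear to exponential at $l=\lambda^{\nu+o(1)}$. The simplest trainer already attains the best possible exponent. In the example above $\nu\approx0.24$, so that, asymptotically, the required value of $\beta b$ grows roughly as the fourth power of sequence length.

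### 3.3. Stepping back

A trainer can interrupt extinction by rewarding a shorter sequence. The same exponent determines how often this must happen.

**Theorem 3.** *In the setting of theorem 2, let $x>\nu$ and $\varepsilon>0$. The following hold with probability tending to one.*

*(i) Any trainer either has $T>m^{l/2}$ or steps back at least $\lambda^{x-\nu-\varepsilon}$ times.*

*(ii) A trainer who observes only which attempts are rewarded can teach the sequence within $(m+a)l$ attempts, stepping back at most $\lambda^{x-\nu+\varepsilon}$ times.*

The trainer in (ii) intervenes only when a new step is taking unusually long, and goes back by at most two steps.

## 4. Retention of learned sequences

### 4.1. An animal on its own

Suppose now that training is over and the goal stays at $l$. Setting the expected changes in (2.2) and (2.3) to zero gives

$$v_j=w_{j+1},\qquad w_j=(1-q(v_j))\,w_{j+1},$$

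with $w_l$ read as 1. The success probability at this equilibrium is $w_0$. By induction from the last state, $w_0\ge1-lme^{-\lambda/2}$ whenever this bound is at least $1/2$. The expected dynamics therefore supports exponentially long sequences. The actual process does not, because an unlucky run of mistakes can start extinction.

**Theorem 4.** *For $\alpha_v,\alpha_w\in(0,1]$ there is a constant $\gamma$, independent of $m$, with*

$$\frac1\alpha\le\gamma\le\frac4{\alpha_v}+\frac4{\alpha_w}$$

*and the following property. Fix $m$, and let $\lambda\to\infty$ with $(l\log m)/\lambda\to x\in(0,\infty)$. Let the goal be $l$, and start from any $v_j,w_j\in[0,1]$. Almost surely, every long-run limit point of the fraction of rewarded attempts is*

$$1-o(1)\quad\text{if }x<\gamma,\qquad e^{-(x-\gamma+o(1))\lambda}\quad\text{if }x>\gamma. \tag{4.1}$$

The longest sequence that can be maintained thus has about $\gamma\beta b/\log m$ steps, however it was acquired. Appendix A.5 defines $\gamma$ by a deterministic minimization.

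### 4.2. Favourable entry patterns

Neither limit applies when attempts can start near the reward. Put $g=\lceil2/\alpha_w\rceil$, and keep the goal at $l$.

**Theorem 5.** *Fix $m$, $\alpha_v,\alpha_w\in(0,1]$ and $p\in(0,1]$. Let $\lambda\to\infty$ with $l\le e^{\alpha_v\lambda/8}$.*

*(i) Backward chaining, with $g$ rewards at each entry state, teaches the sequence in $O(l)$ attempts, with probability as close to one as desired.*

*(ii) If each attempt starts at a uniformly random state with probability $p$, and in state 0 otherwise, the same holds with $O(l^2)$ attempts. Moreover, the long-run fraction of rewarded attempts is almost surely $1-o(1)$.*

These learning times agree with the orders estimated in [1]. Table 1 collects the results.

**Table 1.** Sequence lengths for large $\lambda=\beta b$, under the assumptions of theorems 2, 4 and 5.

| situation | outcome | holds up to length |
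|---|---|---|
| forward chaining | linear learning time | $\lambda^{\nu+o(1)}$ (sharp) |
| entry at the start | long-run retention | $(\gamma+o(1))\lambda/\log m$ (sharp) |
| backward chaining | linear learning time | at least $e^{\alpha_v\lambda/8}$ |
| occasional random entry | quadratic learning time and long-run retention | at least $e^{\alpha_v\lambda/8}$ |

## 5. Discussion

We have shown how far the efficiency estimates for chaining extend once extinction is taken into account. Three consequences stand out.

- *Training methods:* Forward and backward chaining look alike on short sequences, but their ranges differ exponentially. Patience cannot close the gap, whereas occasional steps back can.
- *Empirical tests:* Linear learning times on short sequences are compatible with theorem 2. A more specific test would follow mistakes after the reward is moved. In the model, they begin at the most recently learned step and spread towards the first.
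- *Learning rates:* Enquist *et al.* noted that learning rates must be small for the model to follow its expected dynamics. In the limit of theorem 4, the smaller rate must be at most of order $\beta b/(l\log m)$, and this order suffices.

Theorems 2–5 are asymptotic in $\lambda$. The collapses behind theorem 4 are exponentially rare, so that theorem concerns long-run averages and need not describe a typical lifetime. We have not treated mistakes that can be corrected within an attempt, rewards left in place at intermediate steps, or learning that links the end of one attempt to the start of the next. Finding a closed form for $\gamma$ also remains open.

## Appendix A. Model analysis

We repeatedly use one property of an average updated at rate $\alpha'$. A target $y$ adds $\alpha'(1-\alpha')^sy$ to the average $s$ updates later. Hence it adds at most $y$ to the sum of all later values.

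### A.1. The spread of extinction

**Lemma 1.** *Fix a goal above $k$, and start from any values in $[0,1]$. Put $z_k=w_k$ and $z_j=\max(v_j,w_j,w_{j+1},\dots,w_k)$ for $j<k$. Let*

$$r_j=\left\lceil\frac{\log_+(\lambda z_j/\alpha)}{\alpha}\right\rceil,\qquad\rho=\sum_{d=0}^k2^{-d}r_{k-d},$$

*and let $G\ge4\rho+18$ be an integer. Given that the first $G$ choices in state $k$ are mistakes, the last of them occurs in attempt $m^k$ or later with probability at least $1/2$.*

Since $\rho\le2r$, any $G\ge8r+18$ is allowed.

*Proof.* Give each state its own sequence of independent random numbers, one for each visit. Let $\mathcal F_j$ be generated by the sequences of states $j$ and above.

For $j<k$, the target of the $i$th correct choice in state $j$ is the value of $w_{j+1}$ on arrival at the $i$th visit to $j+1$. By downward induction, the choices and values at successive visits to $j$ are $\mathcal F_j$-measurable.

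Divide the visits to $j$ into *runs*, each ending with a correct choice. During run $i$, $v_j$ has a constant value $v_{j,i}$, which is $\mathcal F_{j+1}$-measurable. Given $\mathcal F_{j+1}$, the run lengths are therefore independent and geometric. Their variances are at most $m^2$, and their means satisfy

$$m\ge1+(m-1)e^{-\lambda v_{j,i}}\ge m-(m-1)\lambda v_{j,i}. \tag{A 1}$$

The conditioning event belongs to $\mathcal F_k$ and does not affect this description.

A *window* at $j$ is a set of consecutive visits to $j$, none later than the attempt containing the $G$th visit to $k$. Up to that attempt, $v_j,w_j\le z_j$ for $j<k$. The *mass* of a window is $\lambda$ times the sum of the values of $w_j$ on arrival. We construct a window at $k-d$ with length $L_d$ and mass at most $d+1$.

At $k$, take visits $r_k+1,\dots,G$. The mass is at most $\lambda z_k(1-\alpha)^{r_k}/\alpha\le1$, and $L_0=G-r_k$.

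Suppose that the window at $j+1=k-d$ consists of visits $i_0+1,\dots,i_0+L_d$. At $j$, take runs $i_0+r_j+1,\dots,i_0+L_d$, or the empty window if $L_d\le r_j$. The value held by $w_j$ at the start of run $i_0+1$ contributes at most $\lambda z_j(1-\alpha)^{r_j}/\alpha\le1$ to the new mass. Later targets are either zero or belong to the window at $j+1$, so they contribute at most $d+1$. The new mass is thus at most $d+2$.

The same argument gives $\lambda\sum_iv_{j,i}\le d+2$, summing over the selected runs. By (A 1),

$$m(L_d-r_j-d-2)\le E(L_{d+1}\mid\mathcal F_{j+1})\le mL_d,\qquad \operatorname{Var}(L_{d+1}\mid\mathcal F_{j+1})\le m^2L_d.$$

In particular, $E(L_d)\le Gm^d$. Summing the increments of $L_d/m^d$ gives

$$\frac{L_k}{m^k}\ge G-r_k-\sum_{d=0}^{k-1}\frac{r_{k-d-1}+d+2}{m^d}+Z\ge G-2\rho-6+Z.$$

Here $Z$ is a sum of martingale differences, with variance at most $\sum_dGm^{-d}\le2G$. By Chebyshev's inequality, with probability at least $1/2$ we have $Z\ge-2\sqrt G\ge-G/2-2$. Then $L_k\ge m^k$. Visits to state 0 are attempts, which proves the lemma. ∎

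### A.2. Lower bounds on training time

Consider the period between the first choice in state $k$ and the first correct choice there. Let $A_k$ be the event that, during this period, the trainer steps back or at least $m^k$ attempts fail. We also count $A_k$ as occurring if state $k$ is never reached.

Throughout the period, $v_k=w_k=0$, so each choice in $k$ is a mistake with probability $1-1/m$. Until the trainer steps back, the process during this period coincides with one whose goal is fixed above $k$. Require one initial mistake, and then apply lemma 1 with $G=8r+18$. This gives

$$\Pr(A_k\mid\text{history before the first choice in }k)\ge\pi. \tag{A 2}$$

The periods for different $k$ are disjoint and occur in order. Hence the number of events among $A_{l-s},\dots,A_{l-1}$ stochastically dominates a binomial variable with parameters $s$ and $\pi$. If $T\le m^{l-s}$, each of these events requires a separate step back. This proves the first bound in (3.1), and the second follows from $s=1$.

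*Costs.* Give unrewarded transitions the value $-c$, in units of $b$, and put $\hat v=\max(0,v+c)$ and $\hat w=\max(0,w)$. These quantities are at most $1+c$. They satisfy (2.2) and (2.3) as upper bounds, with target $\hat w_{j+1}$ below the goal. Incorrect behaviours have values at least $-c$, so a mistake has probability at least $q(\hat v_j)$.

The runs in lemma 1 therefore dominate independent geometric variables determined by $\hat v_{j,i}$. Truncate each window to the sum of those variables, which cannot increase its mass. The proof then applies with $(1+c)\lambda$ in place of $\lambda$ in the definition of $r$. We obtain $\pi=\frac12q(c)^{8r+19}$, completing theorem 1. ∎

**Lemma 2.** *Without costs, for fixed $m$ and $\alpha_v,\alpha_w<1$, inequality (A 2) holds with $\pi=\lambda^{-\nu-o(1)}$, uniformly in $k\ge1$ and in the history.*

*Proof.* Again we may fix the goal above $k$. Take $\delta\in(0,1)$. After one initial mistake in $k$, we require three phases.

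First, the next $\lceil(1+\delta)h_v\log\lambda\rceil$ choices in $k$ are mistakes. Each is preceded by an update of $v_{k-1}$ with target zero, so afterwards $\lambda v_{k-1}\le\lambda^{-\delta}$.

Second, none of the next $\lceil\max(0,h_w-h_v)\log\lambda\rceil$ visits to $k-1$ leads to a correct choice in $k$. Each visit does so with probability at most $(1+o(1))/m^2$. By (3.2), the two phases together have probability at least $\lambda^{-\nu-O(\delta)-o(1)}$.

Put $\theta=(1-\alpha)^{1-\delta}$ and $C=1/(\theta-1+\alpha)>1$. We claim that, after $i$ visits to $k-1$ in these phases,

$$w_{k-d}\le C^d\theta^i\quad(d\ge1),\qquad v_{k-d}\le C^d\theta^i\quad(d\ge2).$$

For $d=1$, every target is zero. For $d\ge2$, an attempt that does not reach $k-1$ preserves the bounds, since its targets already satisfy them. An attempt that reaches $k-1$ is correct in $k-d$, and leaves both values at most

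$$(1-\alpha)C^d\theta^i+C^{d-1}\theta^i=C^d\theta^{i+1}.$$

This proves the claim.

At the end of the second phase, $i\ge\max(h_v,h_w)\log\lambda$. Thus $z_{k-d}\le C^d\lambda^{\delta-1}$ for all $d$, and

$$\rho\le(2\delta/\alpha)\log\lambda+O_\delta(1).$$

Third, we require $\lceil4\rho+18\rceil$ further mistakes in $k$. This has probability at least $\lambda^{-O(\delta)-o(1)}$. Apply lemma 1, and let $\delta$ tend to zero. ∎

For theorem 2(ii), use the binomial bound with $s=\lceil\lambda^{x'}\rceil$, where $\nu<x'<x$. Then $s\pi\to\infty$ and $s=o(l)$. For theorem 3(i), take $s=\lfloor l/2\rfloor$. The binomial variable then has mean $\lambda^{x-\nu-o(1)}$, and exceeds half its mean with probability tending to one. ∎

### A.3. A trainer who steps back

Fix a small $\delta>0$, and put

$$n_v=\lfloor(1-\delta)h_v\log\lambda\rfloor,\qquad n=\lfloor(1-\delta)\max(h_v,h_w)\log\lambda\rfloor,\qquad\eta=\alpha^2\lambda^{\delta-1}.$$

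Training has stages $k=0,\dots,l-1$. A *full* attempt in stage $k$ has goal $k+1$, and a *success* is a rewarded full attempt. The stage ends at its $a$th success.

The stage is *slow* if its first $n$ attempts bring fewer than two successes. From then until the second success, each full attempt is preceded by an *easy* one. Its goal is $k$ if $\alpha_w\ge\alpha_v$, and $k-1$ otherwise. It is omitted if that goal is below 1.

We first study an idealized animal that makes no mistakes in states with $v_j\ge\eta$. Take $\lambda$ large enough that $\eta$ is below both $\alpha_v(1-\alpha_v)$ and $\alpha_w(1-\alpha_w)$. Three facts hold in stage $k$, with statements about $k-1$ omitted when $k=0$.

- Initially $v_{k-1}\ge\alpha_v$ and $w_{k-1}\ge\alpha_w$. Hence $v_{k-1}\ge\eta$ throughout the first $n_v$ attempts.
- From the first success onwards, $v_k\ge\alpha_v$ and $w_k\ge\alpha_w$.
- From the second success onwards, $v_{k-1},w_{k-1}\ge\alpha^2\ge\eta$.

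We show by induction over attempts that $v_j\ge\eta$ for all $j\le k-2$.

*Case $\alpha_w<\alpha_v$.* We maintain $v_j,w_j\ge\eta$ for $j\le k-2$. During the first $n$ attempts, the targets of state $k-2$ are at least $\alpha_w(1-\alpha_w)^n\ge\eta$. While easy attempts are given, every other target is 1, which keeps its two values above $\alpha_v(1-\alpha_v)$ and $\alpha_w(1-\alpha_w)$, respectively. After the second success, its targets are at least $\alpha^2$. Earlier states only average targets that are at least $\eta$. The third fact extends the hypothesis to the next stage.

*Case $\alpha_w\ge\alpha_v$.* Here $n=n_v$, and the easy attempts keep $v_{k-1}\ge\eta$ throughout the stage. Define

$$I_j=(\alpha_w-\alpha_v)v_j+\alpha_vw_{j+1}-\alpha_wv_{j+1}.$$

By (2.2), an attempt that is correct in both $j$ and $j+1$ multiplies $I_j$ by $1-\alpha_v$. It also replaces $v_j$ by

$$(1-\alpha_w)v_j+\alpha_wv_{j+1}+I_j.$$

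For $j\le k-2$, every attempt is of this kind. The inequalities $I_j\ge0$ and $v_j\ge\eta$ are therefore preserved.

To pass to the next stage, we need $I_{k-1}\ge0$. This holds before the first success, because $v_k=w_k=0$. Each success multiplies $I_{k-1}$ by $1-\alpha_v$, and easy attempts cannot decrease it. There are no failures after the first success, so the induction is complete.

In both cases, a full attempt succeeds with conditional probability at least $1/m^2$, and at least $1/m$ during the first $n_v$ attempts. Comparison with independent trials gives

$$\Pr(\text{slow}\mid\text{earlier stages})\le(n+1)\left(1-\frac1m\right)^{n_v}\left(1-\frac1{m^2}\right)^{n-n_v}=\lambda^{-(1-\delta)\nu+o(1)}.$$

A slow stage contains at most $2m^2$ easy attempts on average. The expected number of steps back is thus at most $\lambda^{x-(1-\delta)\nu+o(1)}$. For small $\delta$, Markov's inequality gives the count in theorem 3(ii). If $x<\nu$, it shows instead that no stage is slow, with probability tending to one. The trainer then coincides with that of theorem 2(i).

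With probability $1-o(1)$, the first success of a stage comes before attempt $n_v$, and all remaining attempts in the stage succeed. In every case, the stage length is dominated by twice a sum of $a$ geometric variables of mean $m^2$. Its conditional mean is therefore at most $m+a-1+o(1)$, and its conditional variance is bounded. By Chebyshev's inequality for martingales, training ends within $(m+a)l$ attempts with probability tending to one. At that point every $v_j\ge\eta$.

Finally, couple the real and idealized animals. The probability that they differ during these attempts, or in one further attempt, is at most

$$((m+a)l+1)\,lm\exp(-\alpha^2\lambda^\delta)\to0.$$

This proves theorems 2(i) and 3(ii). ∎

### A.4. Consolidation from the end of the sequence

Fix the goal at $l$, and allow any entry rule and any initial values in $[0,1]$. State $l-1$ becomes *firm* at its first correct choice. State $j<l-1$ becomes firm at its first correct choice after $j+1$ has had $g$ correct choices as a firm state. This count includes the choice that made $j+1$ firm. A *slip* is a mistake in a firm state.

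**Lemma 3.** *Until the first slip, every firm state has $v_j\ge\alpha_v/2$. A slip precedes the $N$th reward with probability at most $Nlme^{-\alpha_v\lambda/2}$.*

*Proof.* Let $i_j$ count the correct choices of state $j$ as a firm state, and put $\theta=1-\alpha_w/2$, so that $\theta^g\le1/2$. We claim that $1-w_j\le\theta^{i_j}$ until the first slip. This is trivial if $i_j=0$, and immediate for $j=l-1$.

For $j<l-1$, just before a counted choice we have $i_{j+1}\ge i_j+g$. The target is then at least $1-\theta^{i_j}/2$. After the update,

$$1-w_j\le(1-\alpha_w)\theta^{i_j}+\alpha_w\theta^{i_j}/2=\theta^{i_j+1}.$$

Every counted target is at least $1/2$, which gives $v_j\ge\alpha_v/2$. An attempt that reaches a firm state is rewarded unless it slips. A union bound over at most $Nl$ choices completes the proof. ∎

*Proof of theorem 5.* Count attempts until all states are firm or a slip occurs. The mean is at most $(m+g)l$ under backward chaining. Under random entry it is at most $(m+g)l^2/p$, because each state is entered with probability at least $p/l$.

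By lemma 3, a slip within $N=\lceil\lambda l^2\rceil$ attempts has probability $o(1)$. Once all states are firm without a slip, the full sequence succeeds with probability at least $1-lme^{-\alpha_v\lambda/2}$. Markov's inequality now gives both learning times.

For retention, restart the definition of firmness in each block of $N$ attempts. From any values, the expected fraction of failures in a block is at most $(m+g)/(p\lambda)+o(1)$. The strong law for bounded martingale differences finishes the proof. ∎

### A.5. Long-run performance

**The constant $\gamma$.** Number states backwards, so that *position* $d$ is state $l-d$, and imagine infinitely many positions. A *history* is a finite list of attempts, each either rewarded or ending with a mistake at a specified position. Start with all values equal to 1, and apply (2.2) and (2.3). The *price* of a mistake is the value of $v$ at its position when it is made.

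Let $\gamma_n$ be the infimum of the total price over histories with $n$ mistakes. This sequence is non-decreasing, and $\gamma_1=1$. We define

$$\gamma=\lim_{n\to\infty}\gamma_n.$$

For the lower bound on $\gamma$, consider a history with $i$ mistakes. Only a mistake can lower the smallest $w$, and by a factor no smaller than $1-\alpha_w$. Hence every $v\ge(1-\alpha_w)^i$.

Next, sum the deficits $1-w$ over arrivals at position $d$. By the averaging property, this sum is at most the number of mistakes at $d$ plus the corresponding sum at $d-1$. By induction it is at most $i$. The targets of any $v$ thus have deficits of at most 1 each and at most $i$ in total. It follows that

$$1-v\le\sum_{s<i}\alpha_v(1-\alpha_v)^s=1-(1-\alpha_v)^i.$$

So the next mistake has price at least $(1-\alpha)^i$, and $\gamma\ge1/\alpha$.

For the upper bound, suppose that $G$ consecutive attempts end with mistakes at position $d$. The value of $v$ at position $d+1$ is then at most

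$$f(G)=(1-\alpha_v)^G+\sum_{i=1}^G\alpha_v(1-\alpha_v)^{G-i}(1-\alpha_w)^{i-1}. \tag{A 3}$$

This equals $\Pr(X+Y>G)$, for independent geometric variables on $\{1,2,\dots\}$ with means $1/\alpha_v$ and $1/\alpha_w$. Making $2^{d-1}$ mistakes at position $d$, for $d=1,2,\dots$ in turn, has total price at most

$$1+\sum_{d\ge1}2^df(2^{d-1})\le1+4\sum_{i\ge1}f(i)\le\frac4{\alpha_v}+\frac4{\alpha_w}.$$

**Cycles.** Put $M=\lceil\lambda^2\rceil$. Divide the attempts into *cycles*, each ending as soon as it contains $M$ consecutive rewards. Let $S$ and $F$ be the numbers of rewards and failures in a cycle.

By induction on $i$, after $i$ consecutive rewards both deficits at position $d$ are at most $2^d(1-\alpha/2)^i$. Since $l=O(\lambda)$, every cycle after the first starts with all values at least $1-1/\lambda$, for large $\lambda$. Call such values *fresh*.

In the absence of slips, all states are firm after $lg$ rewards. By lemma 3, from any values a cycle therefore ends within $M'=lg+M$ rewards with probability at least $1/2$. Each attempt is rewarded with probability at least $m^{-l}$. Consequently,

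$$M\le E(S)\le2M',\qquad E(S+F)\le2M'm^l. \tag{A 4}$$

The upper bounds also apply to the remainder of a cycle. Any $M$ consecutive attempts are all rewarded with probability at least $m^{-lM}$. Thus, for fixed $\lambda$, cycle lengths have uniformly bounded second moments.

**Upper bound on failures.** Start from fresh values, and fix $n$. A cycle can reach its $n$th mistake through at most $(Ml)^n$ histories. Along each, the actual values are within $1/\lambda$ of those used to define prices, because updates are averages. Since $q(v)\le me^{-\lambda v}$,

$$\Pr(F\ge n)\le(emMl)^ne^{-\lambda\gamma_n}.$$

Together with (A 4), this gives

$$E(F)\le n\Pr(F\ge1)+2M'm^l\Pr(F\ge n)\le e^{-\lambda+o(\lambda)}+e^{(x-\gamma_n)\lambda+o(\lambda)}. \tag{A 5}$$

**Lower bound on failures.** Fix $\varepsilon>0$. As $f$ decays exponentially, we can choose an integer $G_0$ with

$$\sum_{j\ge0}2^{j+1}G_0f(2^jG_0)\le\varepsilon.$$

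Take a history of total price at most $\gamma+\varepsilon$, with so many mistakes that one has price at most $\varepsilon/G_0$. Cut the history just before that mistake, and let $d_0$ be its position. These choices do not depend on $\lambda$.

Append blocks $j=0,\dots,J$, where block $j$ consists of $2^jG_0$ mistakes at position $d_0+j$. Let $J\ge1$ be the least integer with $2^JG_0\ge8r+18$. By (A 3), the total price is at most $\gamma+3\varepsilon$. The history has $t=O(\log\lambda)$ attempts, and its mistakes occur at positions at most $D=O(\log\log\lambda)$.

Starting from fresh values, require the process to follow this history through block $J-1$. In place of block $J$, require only that the next $2^JG_0$ choices at position $d_0+J$ be mistakes. The value of $v$ there does not change while this happens.

Actual values never exceed those used to define prices, and $q(v)\ge e^{-\lambda v}/2$. The required mistakes therefore contribute a factor of at least $2^{-t}e^{-(\gamma+3\varepsilon)\lambda}$ to the probability.

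A loss of value travels at most one position per attempt, so positions beyond $D+t$ remain fresh through block $J-1$. The required correct choices therefore contribute a factor of at least

$$m^{-t(D+t)}(1-me^{1-\lambda})^{tl}=e^{-o(\lambda)}.$$

The cycle has not ended before the last block, since $t<M$. By lemma 1, with conditional probability at least $1/2$, the next $m^{l-d_0-J}$ attempts all fail. Hence

$$E(F)\ge e^{(x-\gamma-3\varepsilon)\lambda-o(\lambda)}. \tag{A 6}$$

**Conclusion.** Take $n$ large in (A 5) and $\varepsilon$ small in (A 6). Uniformly over fresh values, $E(F)\to0$ if $x<\gamma$, and $E(F)=e^{(x-\gamma+o(1))\lambda}$ if $x>\gamma$. By (A 4), $E(S)$ lies between $M$ and a polynomial in $\lambda$.

For fixed $\lambda$, the strong law for martingale differences with bounded variances transfers these bounds to the averages of $F$ and $S$ over cycles. The length of the $i$th cycle is almost surely $o(i)$, so an unfinished cycle does not affect the limit points. This proves (4.1) and theorem 4. ∎
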